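\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Multipartite distillation capacities of a pure-loss bosonic broadcast channel to within 1.15 bits per receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A passive optical network, in which the light of one sender is divided among $m$ receivers and partly lost, is modeled by a pure-loss bosonic broadcast channel. Its unconstrained capacity region for entanglement and secret key, assisted by public communication, is known when only sender--receiver pairs are served. Here we let all subsets of the $m+1$ parties distill GHZ states and secret key simultaneously, with or without a mean photon-number constraint. We prove an explicit outer bound. We show that each of its points can be achieved with the sender--receiver rates unchanged, after lowering the exponentially many other rates by a total of at most $1.15(m-1)$ bits per channel use. In particular, the sum capacity and the sender--receiver region are determined exactly at every energy. If the energy budget allows at least one lost photon per use on average, the outer bound is also tight within a factor of $14\log_2(1+4m)$. Without an energy constraint, we determine the conference key capacity within a factor of 11 for any number of receivers. Whether the whole outer bound is achievable remains open.
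\end{abstract}

\section{Introduction}

Secret key and entanglement are the basic resources delivered by an optical quantum network, and photon loss limits the rate of both. This remains true when the users have unlimited local operations and classical communication (LOCC). For a point-to-point pure-loss channel of transmittance $\eta$, the limit is now understood. After the rate--loss bound of \cite{TGW14}, Ref.~\cite{PLOB17} identified the unconstrained capacity as $-\log_2(1-\eta)$, and Ref.~\cite{WTB17} proved the strong converse. Recently, Refs.~\cite{Pir26,FMGL26} showed that with $N$ input photons per use on average the capacity is $g(N)-g((1-\eta)N)$, where $g$ is the entropy of a thermal state.

For the pure-loss quantum broadcast channel (QBC), Takeoka, Seshadreesan, and Wilde \cite{TSW16} found the unconstrained capacity region for bipartite entanglement and key between the sender and each receiver. They later added a strong converse \cite{TSW17}. Ref.~\cite{TSW16} asked for the region under an energy constraint. It also asked how to include entanglement and key between receivers, Greenberger--Horne--Zeilinger (GHZ) states, and conference keys. For sender--receiver pairs, the first question can now be answered by applying \cite{Pir26,FMGL26} to each cut. The second question is the subject of this paper.

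Outer bounds for that general task have been derived from multipartite squashed entanglement \cite{STW16,BA17,DSW18}, and relative entropy bounds are known for a single conference key \cite{AH09,DBWH21}. On the achievability side, Ref.~\cite{YHD11} studied GHZ generation over a QBC, and Ref.~\cite{PFB21} studied key agreement and layered secrecy for bosonic QBCs. To our knowledge, no inner and outer bounds on the full region were known to lie within a distance independent of the transmittances and the energy, even for two receivers.

In this paper, we give such bounds for any number $m$ of receivers, any nonzero loss, and any energy budget. Our outer bound has the same right-hand sides as the sender--receiver region, but charges each set of receivers for every group that meets it. Our inner bound loses nothing on the sender--receiver rates and at most $1.15(m-1)$ bits on all other rates together. It therefore contains the theorem of \cite{TSW16} as a special case. For the other rates it is a constant-gap result, in the spirit of \cite{ETW08}, and not an exact formula. An additive gap says little when the rates are small, so we also bound the ratio between the two regions. That bound is logarithmic in $m$ and requires the energy budget to allow one lost photon per use.

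Section~\ref{sec:model} defines the task and the channel. Section~\ref{sec:region} states the results and proves the main theorem. Section~\ref{sec:concl} lists what remains open, and the appendix proves the bound on the ratio.

\section{LOCC-assisted multipartite protocol and the channel model}
\label{sec:model}

The sender is Alice, denoted by $A$, and the set of receivers is $\cB=\{1,\dots,m\}$. The pure-loss QBC has an isometric extension that acts on coherent states as
\begin{equation}
\ket{\alpha}_{A'}\mapsto\ket{\sqrt{\eta_1}\alpha}_{B_1}\cdots\ket{\sqrt{\eta_m}\alpha}_{B_m}\ket{\sqrt{\eta_E}\alpha}_E .
\end{equation}
Throughout, $0<\eta_1\le\dots\le\eta_m$ and $\eta_E=1-\sum_i\eta_i>0$. For $\cT\subseteq\cB$ we write $\eta_\cT=\sum_{i\in\cT}\eta_i$ and $\overline{\cT}=\cB\setminus\cT$.

A \emph{group} is a set $S\subseteq\{A\}\cup\cB$ with at least two elements. The groups $\{A,i\}$ are called \emph{links}, and the others \emph{non-links}. The \emph{weakest receiver} of $S$ is $w(S)=\min(S\cap\cB)$.

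We use the protocols of \cite{STW16}. The parties start in a product state and use the channel $n$ times, with arbitrary LOCC before, between, and after the uses. The mean number of input photons, summed over the uses and averaged over all measurement outcomes, is at most $nN$. Here $0<N\le\infty$, and $N=\infty$ means no constraint. The final state must have fidelity at least $1-\varepsilon$ with $\bigotimes_S\Phi_S\otimes\gamma_S$, where $\Phi_S$ is a GHZ state of at least $nE_S$ bits and $\gamma_S$ is a private state \cite{HHHO09,AH09} of at least $nK_S$ key bits, both shared by $S$. Fidelity means $\|\sqrt\rho\sqrt\sigma\|_1^2$. The tuple $(E_S,K_S)_S$ is achievable if such protocols exist with $\varepsilon\to0$ as $n\to\infty$. Taking the closure gives the capacity region, which is convex by time sharing.

We put $R_S=E_S+K_S$. A GHZ state is a private state, so the inner bounds only need to produce GHZ states at the rates $R_S$. For the outer bound we only use that the target has the form
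\begin{equation}
\label{eq:target}
U(\Phi\otimes\vartheta)U^\dagger,\qquad
\ket{\Phi}=\bigotimes_S\frac{1}{\sqrt{d_S}}\sum_{k_S=1}^{d_S}\ket{k_S}^{\otimes S},\qquad d_S\ge2^{nR_S}.
\end{equation}
Here $\vartheta$ is a state of shield systems held by any of the parties, and $U$ is a unitary on the shields controlled by the key registers.

We write $\log$ for $\log_2$, $g(x)=(x+1)\log(x+1)-x\log x$, and
\begin{equation}
F_{\mu,N}(t)=g((\mu+t)N)-g(\mu N).
\end{equation}
The function $g$ is increasing and concave, $xg'(x)=x\log(1+1/x)$ increases strictly to $\log e$, and $g(x)-\log(ex)$ decreases to zero. Hence, for $\mu>0$, $F_{\mu,N}(t)$ increases with $N$ to $F_{\mu,\infty}(t):=\log(1+t/\mu)$.

\section{Capacity region}
\label{sec:region}

Let $\cP_N$ be the set of nonnegative vectors $(R_S)_S$ such that
\begin{equation}
\label{eq:outer}
\sum_{S:\,S\cap\cT\ne\emptyset}R_S\le f_N(\cT):=g((1-\eta_{\overline{\cT}})N)-g((1-\eta_\cB)N)
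\end{equation}
for all non-empty $\cT\subseteq\cB$. Thus $f_N(\cT)=F_{\eta_E,N}(\eta_\cT)$, and $f_\infty(\cT)=\log([1-\eta_{\overline{\cT}}]/[1-\eta_\cB])$. Let $\Delta=g(1/e)=1.1489\ldots$ Call a nonnegative vector $(\delta_S)_S$ \emph{small} if
\begin{equation}
\delta_S=0\ \text{ for every link }S,\qquad
\sum_{S:\,w(S)=i}\delta_S\le\Delta\ \text{ for every }i\in\cB .
\end{equation}
A non-link has $w(S)<m$, so the entries of a small vector add up to at most $(m-1)\Delta$.

\begin{theorem}
\label{thm:main}
For the pure-loss QBC with $\eta_E>0$ and any $0<N\le\infty$, the following hold.

(a) For every $R\in\cP_N$ there is a small $\delta\le R$ such that all tuples with $E_S+K_S=R_S-\delta_S$ lie in the capacity region.

(b) Every tuple in the capacity region satisfies $(E_S+K_S)_S\in\cP_N$. Moreover, every protocol with $n$ uses and error $\varepsilon<1$ satisfies, for all non-empty $\cT\subseteq\cB$,
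\begin{equation}
\label{eq:strong}
\sum_{S:\,S\cap\cT\ne\emptyset}(E_S+K_S)\le f_\infty(\cT)+\frac1n\log\frac1{1-\varepsilon}.
\end{equation}
\end{theorem}

When only links are served, $\delta=0$ and the region is exact. Links alone can saturate \eqref{eq:outer} for $\cT=\cB$, so the largest total rate of all groups is exactly $f_N(\cB)$. For two receivers, named $B$ and $C$, the unconstrained bound reads
\begin{align}
R_{AB}+R_{BC}+R_{ABC}&\le\log([1-\eta_C]/\eta_E),\\
R_{AC}+R_{BC}+R_{ABC}&\le\log([1-\eta_B]/\eta_E),\\
R_{AB}+R_{AC}+R_{BC}+R_{ABC}&\le\log(1/\eta_E),\label{eq:sum2}
\end{align}
and each of its points is achieved after lowering $R_{BC}+R_{ABC}$ by at most $\Delta$.

The next theorem, proved in the appendix, covers small rates.

\begin{theorem}
\label{thm:ratio}
(a) Let $1/\eta_E\le N\le\infty$ and $0\ne R\in\cP_N$. Let $k\le m$ be the number of distinct values of $w(S)$ among groups with $R_S>0$. Then the GHZ rates $R/[14\log(1+4k)]$ lie in the capacity region.

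(b) Let $N=\infty$, let $S$ be any group, and put $s=\eta_{w(S)}/\eta_E$. If $C_S$ is the GHZ capacity or the key capacity of $S$ alone, then
\begin{equation}
\tfrac1{11}\log(1+s)\le\max\{\log s,\ 0.28(1-e^{-s/2})\}\le C_S\le\log(1+s).
\end{equation}
\end{theorem}

Two examples show the gain over earlier bounds. First, let $\eta_i=\eta_E=1/(m+1)$. Building a conference key for all parties from the pairwise keys of \cite{TSW16} gives the rate $\log(1+m)/m$, which tends to zero. Theorem~\ref{thm:ratio} places the capacity between $0.11$ and $1$ for every $m$. Second, let $m=2$ and $\eta_B=\eta_C=s\eta_E$ with $s$ large. Bipartite cut bounds and the bounds of \cite{STW16} give the same weight to two GHZ states as to a triangle of three ebits. Since the GHZ rate $\log s$ is achievable, they cannot exclude $R_{AB}=R_{AC}=R_{BC}=\frac12\log s$. Inequality \eqref{eq:sum2} limits this common rate to $\frac13\log(1+2s)$.

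\subsection{Achievability part}

Our protocol combines state merging, as used in \cite{TSW16}, with superposition coding of coherent states \cite{GSE07,PFB21}. The layers of the code are first decoded coherently. They are then converted to GHZ states in the opposite order, and merging steps for the links are placed between the conversions. We take $N<\infty$ until the end of this subsection.

We use three standard tools. All systems in them are finite-dimensional, and all errors tend to zero as $n\to\infty$.

\emph{Merging} \cite{HOW07}. Let $\psi_{ABQ}$ be pure and $0\le r<H(B|Q)_\psi$. Then LOCC on $A^n$ and $B^n$ can move $B^n$ to Alice, preserving the state $\psi^{\otimes n}$, and create $\lfloor nr\rfloor$ ebits in a product with it.

\emph{Hashing.} Let $\rho_{XQ}$ be classical on $X$, and let $h$ be a uniformly random function of $X^n$ with $\lfloor nc\rfloor$ output bits. If $c>H(X|Q)$, then $X^n$ can be decoded from $h(X^n)$ and $Q^n$ \cite{DW03,RR12}. If $c<H(X|Q)$, then $h(X^n)$ is uniform and independent of $Q^n$ up to a vanishing trace distance \cite{RK05}. Both errors are averaged over $h$.

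\emph{Erasing.} Suppose that the basis value of a register is a function of the basis values of registers held by one other party. The register is removed exactly if its owner measures it in the Fourier basis and the other party corrects the phase.

We also need the usual coherent form of privacy amplification (cf.\ \cite{DW05,YHD11,VC19}), stated so as to keep track of the state left behind.

\begin{lemma}
\label{lem:extract}
Let Alice, who holds $A\tilde A$, and a set $\cD$ of receivers share
\[
\sum_x\sqrt{p(x)}\,\ket{x}_A\ket{x}^{\otimes\cD}\ket{h(x)}_P\ket{\chi_x}_{\tilde AQ}.
\]
Let $k(x)$ be a function with $b$ output bits. Suppose that the classical--quantum state of $k(X)h(X)Q$ has fidelity $1-\varepsilon$ with the product of the uniform distribution and the marginal on $Q$. Then LOCC that does not touch $P$ or $Q$ produces, with fidelity at least $1-\varepsilon$, a $b$-bit GHZ state of $\{A\}\cup\cD$ in a product with $\ket{\chi}=\sum_x\sqrt{p(x)}\ket{x}_A\ket{\chi_x}_{\tilde AQ}$.
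\end{lemma}

\begin{pf}
Everyone computes $k(x)$, Alice also computes $h(x)$, and the receivers erase $x$. The state becomes $\sum_{k,h}\ket{k}^{\otimes(\{A\}\cup\cD)}\ket{h}\ket{h}_P\ket{\xi_{kh}}$, where $\xi_{kh}$ is the part of $\chi$ with the given function values. Controlled on $(k,h)$, Alice applies the unitary on $A\tilde A$ that maximizes the real part of the overlap of $\xi_{kh}$ with $\chi$. By Uhlmann's theorem, the result has fidelity $1-\varepsilon$ with the product of the GHZ state, a maximally entangled state of the two $h$ registers, and $\chi$. Now trace out the $h$ registers.
\end{pf}

A \emph{schedule} starting at $(\mu_0,N_0)$ is a possibly empty list of distinct groups $S_1,\dots,S_J$, together with numbers $N_0\ge N_1\ge\dots\ge N_J>0$. Write $i_j=w(S_j)$ and $I_j(\eta)=g(\eta N_{j-1})-g(\eta N_j)$. Since $xg'(x)$ increases, $I_j$ is nondecreasing. Define
\begin{align}
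\mu_j&=\mu_{j-1}+\eta_{i_j},& r_j&=F_{\mu_{j-1},N_j}(\eta_{i_j})&&\text{if $S_j$ is a link},\\
\mu_j&=\mu_{j-1},& r_j&=I_j(\eta_{i_j})-I_j(\mu_j)&&\text{otherwise}.
\end{align}
We require that $N_j=N_{j-1}$ for links, that $i_j$ increases along the non-links, and that all $r_j>0$. The rate vector of the schedule assigns $r_j$ to $S_j$ and zero to all other groups.

\begin{proposition}
\label{prop:schedule}
The rate vector of any schedule starting at $(\eta_E,N)$, read as GHZ rates, lies in the capacity region.
\end{proposition}

\begin{pf}
\emph{Input.} Put $N_{J+1}=0$. For $j=1,\dots,J+1$, take independent centered circular complex Gaussians of variance $N_{j-1}-N_j$. Let $X_j$ be the conditional expectation of the $j$th one given a finite partition of its range. Note that $X_j=0$ if $S_j$ is a link. In each use Alice prepares
\[
\sum_x\sqrt{p(x)}\,\ket{x_1,\dots,x_{J+1}}_A\,\ket{x_1+\dots+x_{J+1}}_{A'},
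\]
where the last factor is a coherent state. This obeys the energy constraint, and every system lies in a finite-dimensional subspace.

Let $\cU$ be a set of output modes with total transmittance $\eta$. Given $X_{\le j}$, its state is unitarily equivalent to a mixture of the one-mode coherent states $\ket{\sqrt\eta\sum_{l>j}X_l}$, together with vacua. As the partitions are refined, this mixture converges in trace norm to a thermal state, and its mean photon number stays at most $\eta N_j$. Entropy is continuous at bounded energy \cite{Win16}, so
\begin{equation}
\label{eq:entropies}
H(\cU|X_{\le j})\to g(\eta N_j),\qquad 0\le j\le J .
\end{equation}
Fix $\zeta>0$ smaller than $F_{1,N_J}(\eta_1)$ and than every $r_j/2$. Choose the partitions so that all entropies in \eqref{eq:entropies} are within $\zeta/3$ of their limits.

\emph{Decoding.} For a non-link $S_j$, let $\cD_j$ be the set of receivers that belong to some non-link $S_l$ with $l\ge j$. These sets decrease with $j$, and every $i\in\cD_j$ has $\eta_i\ge\eta_{i_j}$. After $n$ uses, go through the non-links in increasing order of $j$. At step $j$, each member of $\cD_j$ already has a copy of $X_{<j}^n$. Alice announces a hash $h_j(X_j^n)$ of rate
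\[
c_j=H(X_j)-I_j(\eta_{i_j})+\zeta .
\]
We purify the announcement by a register $P_j$ that nobody touches. By \eqref{eq:entropies}, $c_j>H(X_j|B_iX_{<j})$ for all $i\in\cD_j$. So each such receiver has a decoding measurement $\{\Lambda_{\hat x}\}$ on $B_i^n$, controlled by the hash and by its copies. It applies the isometry $\sum_{\hat x}\ket{\hat x}\otimes\sqrt{\Lambda_{\hat x}}$.

Compare the result with the ideal state, in which the receiver has an exact copy of $X_j^n$ and its modes are undisturbed. Since $\sqrt\Lambda\ge\Lambda$, the overlap is at least the probability of correct decoding. We may therefore continue with the ideal state. The receiver uncomputes its copy of the hash.

\emph{Intermediate states.} Let $\cE_j$ consist of $E$ and the modes $B_{i_l}$ of the links $S_l$ with $l\le j$. Its total transmittance is $\mu_j$. Let $\Theta_j$ be the superposition, with amplitudes $\sqrt{p(x^n)}$, of the products of
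\begin{itemize}
\item Alice's register containing all of $x^n$;
\item the copies of $x_l^n$ held by $\cD_l$, and the register $P_l$, for the non-links with $l\le j$;
\item the coherent states of the modes $\cE_j^n$.
\end{itemize}
The registers in the second item are an isometric image of a single copy of $x_{\le j}^n$. Up to this isometry, $\Theta_j$ is an $n$-fold tensor power, and the same holds when further output modes are present. Merging thus applies, with those registers as part of the reference $Q$.

After decoding, the state is $\Theta_J$ with the modes outside $\cE_J$ still present. Merge these modes to Alice one at a time. This is possible because the conditional entropy of $B_i$, given $X_{\le J}$ and the other remaining modes, is at least $F_{1,N_J}(\eta_1)-\zeta>0$. After each merging, Alice resets the merged modes to vacuum by displacements controlled on $x^n$. This leaves $\Theta_J$.

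\emph{Distillation.} For $j=J,\dots,1$ we turn $\Theta_j$ into $\Theta_{j-1}$. If $S_j$ is a link, merge and reset $B_{i_j}^n$. This gives ebits at rate $r_j-\zeta<H(B_{i_j}|\cE_{j-1}X_{\le j})$.

If $S_j$ is a non-link, take an independent hash $k_j(X_j^n)$ of rate $r_j-2\zeta$. The pair $(k_j,h_j)$ has rate
\[
H(X_j)-I_j(\mu_j)-\zeta<H(X_j|\cE_jX_{<j}),
\]
so it is asymptotically uniform and independent of $\cE_j^nX_{<j}^n$. Apply Lemma~\ref{lem:extract} with $x=x_j^n$. The system $\tilde A$ holds Alice's other variables, and $Q$ consists of $\cE_j^n$ and the copies and announcements of the earlier layers. Since $\cE_j=\cE_{j-1}$, the state $\chi$ is $\Theta_{j-1}$. We also obtain a GHZ state of $\{A\}\cup\cD_j\supseteq S_j$, and the parties outside $S_j$ erase their shares.

The number of steps does not depend on $n$, and their errors in trace distance add. The total error vanishes on average over the hashes, hence for some fixed choice of them. Finally let $\zeta\to0$.
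\end{pf}

We next choose the energies $N_j$. Serving a link of transmittance $\eta$ changes the parameters from $(\mu,N)$ to $(\mu+\eta,N)$. The following lemma shows that a non-link can be served instead, at a rate lower by at most $\Delta$, while leaving at least as much for the later groups.

\begin{lemma}
\label{lem:layer}
For finite $\mu,\eta,N>0$ there is $N'\in(0,N)$ such that
\begin{gather}
F_{\mu,N'}(t)\ge F_{\mu+\eta,N}(t)\quad\text{for all }t\ge0,\label{eq:left}\\
g(\eta N)-g(\eta N')-g(\mu N)+g(\mu N')\ge F_{\mu,N}(\eta)-\Delta.\label{eq:served}
\end{gather}
\end{lemma}

\begin{pf}
We prove \eqref{eq:left} for all $\mu\ge0$. The function $\Gamma_\mu(x)=\log x-g(\mu x)$ is continuous and strictly increasing, and it tends to $-\infty$ at zero. Hence there is a unique $N'\in(0,N)$ with
\begin{equation}
\label{eq:Nprime}
\Gamma_\mu(N')=\log N-g((\mu+\eta)N).
\end{equation}
Let $\varphi=F_{\mu,N'}-F_{\mu+\eta,N}$. Then $\varphi(0)=0$, and \eqref{eq:Nprime} gives $\varphi(t)\to0$ as $t\to\infty$. Let $Y_1$ be uniform on $[\mu,\mu+1/N']$ and $Y_2$ uniform on $[\mu+\eta,\mu+\eta+1/N]$. For $t>0$,
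\[
(\ln2)\,\varphi'(t)=\mathbb{E}\frac1{t+Y_1}-\mathbb{E}\frac1{t+Y_2}=\int_0^\infty\frac{c(y)\,dy}{(t+y)^2},\qquad
c(y)=\Pr[Y_1\le y]-\Pr[Y_2\le y].
\]
The function $c$ is nonnegative to the left of the range of $Y_2$. It decreases on that range, since $N'<N$, and it is nonpositive to the right of it. So there is $y_0>0$ with $c\ge0$ before $y_0$ and $c\le0$ after it. For each $y$, the quantity $c(y)(t+y_0)^2/(t+y)^2$ is then nonincreasing in $t$, and so is $(t+y_0)^2\varphi'(t)$. Thus $\varphi'$ can change sign only from positive to negative. As $\varphi$ vanishes at both ends, $\varphi\ge0$.

For $\mu=0$, the solution of \eqref{eq:Nprime} is $N''=N2^{-g(\eta N)}$. In that case \eqref{eq:left} says $g(tN'')\ge g((\eta+t)N)-g(\eta N)$. Now return to the given $\mu$ and set $t=\mu$. We get $\Gamma_\mu(N'')\le\Gamma_\mu(N')$, so $N''\le N'$. By \eqref{eq:Nprime}, $F_{\mu,N}(\eta)$ minus the left side of \eqref{eq:served} equals
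\[
\Gamma_\eta(N)-\Gamma_\eta(N')\le\Gamma_\eta(N)-\Gamma_\eta(N'')=g(\eta N'').
\]
Finally, $g(x)\ge\log(ex)$ gives $\eta N''\le1/e$.
\end{pf}

For a family $\cH$ of groups, let $w(\cH)$ be the set of their weakest receivers.

\begin{lemma}
\label{lem:induction}
Let $\mu,N>0$ be finite. Let $R\ge0$ be supported on a family $\cG$ of groups, and suppose that
\begin{equation}
\label{eq:poly}
\sum_{S\in\cH}R_S\le F_{\mu,N}(\eta_{w(\cH)})\quad\text{for all }\cH\subseteq\cG .
\end{equation}
Then the positive part $(R-r)^+$ is small for some convex combination $r$ of rate vectors of schedules that start at $(\mu,N)$ and use only groups in $\cG$.
\end{lemma}

\begin{pf}
We use induction on $|\cG|$, the empty case being trivial. The right side of \eqref{eq:poly} is a concave increasing function of a weighted coverage function, so it is monotone and submodular in $\cH$. By Edmonds' theorem \cite{Edm70}, $R$ is dominated by a convex combination of greedy vectors. These are the solutions of \eqref{eq:poly} with equality on every initial segment of some ordering of $\cG$. The conclusion is preserved under convex combinations and under lowering $R$, so we may assume that $R$ is greedy.

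A group whose weakest receiver has appeared earlier in the ordering has rate zero, and we delete it. The weakest receivers are now distinct. It therefore suffices to lose nothing on links and at most $\Delta$ on each non-link. Let $S_1$ be the first group and $\eta=\eta_{w(S_1)}$. Then $R_{S_1}=F_{\mu,N}(\eta)$. Subtracting this from \eqref{eq:poly} for $\cH\cup\{S_1\}$ gives
\begin{equation}
\label{eq:rest}
\sum_{S\in\cH}R_S\le F_{\mu+\eta,N}(\eta_{w(\cH)})\quad\text{for all }\cH\subseteq\cG\setminus\{S_1\}.
\end{equation}

If $S_1$ is a link, apply the induction hypothesis to the other groups with parameters $(\mu+\eta,N)$. Then put $S_1$ in front of each schedule.

If $S_1$ is a non-link with $R_{S_1}\le\Delta$, give it rate zero. Apply the hypothesis to the other groups with parameters $(\mu,N)$.

If $S_1$ is a non-link with $R_{S_1}>\Delta$, give rate zero to every non-link $S$ with $w(S)<w(S_1)$. By \eqref{eq:rest}, each of them has $R_S\le F_{\mu+\eta,\infty}(\eta)\le1<\Delta$. By \eqref{eq:rest} and \eqref{eq:left}, the hypothesis applies to the remaining groups other than $S_1$, with parameters $(\mu,N')$. Put $S_1$ in front of each schedule, with $N_1=N'$. The weakest receivers of the non-links still increase, and \eqref{eq:served} gives $r_1\ge R_{S_1}-\Delta>0$.
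\end{pf}

Every $R\in\cP_N$ satisfies \eqref{eq:poly} with $\mu=\eta_E$, as we see by taking $\cT=w(\cH)$. Lemma~\ref{lem:induction}, Proposition~\ref{prop:schedule}, and time sharing now give Theorem~\ref{thm:main}(a) for finite $N$, with $\delta=(R-r)^+$. If $R\in\cP_\infty$ and $0<c<1$, then $cR\in\cP_N$ for large $N$. Let $c\to1$ along a sequence for which the corresponding small vectors converge. Since the capacity region is closed, this proves the case $N=\infty$.

\subsection{Converse part}

Fix a non-empty $\cT\subseteq\cB$. We divide the parties into \emph{blocks}: one block is $\{A\}\cup\overline{\cT}$, and each receiver in $\cT$ is a block by itself. Every group that meets $\cT$ then meets at least two blocks. For the target \eqref{eq:target}, put
\[
\Pi=U(\Phi\otimes I)U^\dagger,\qquad D=\prod_{S:\,S\cap\cT\neq\emptyset}d_S .
\]
This is the privacy test of \cite{HHHO09,WTB17,DBWH21}, applied to all groups at once. The target passes it with certainty, so the actual output passes with probability at least $1-\varepsilon$.

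\begin{lemma}
\label{lem:test}
If $\sigma$ is fully separable with respect to the blocks, then $\mathrm{Tr}[\Pi\sigma]\le1/D$.
\end{lemma}

\begin{pf}
It suffices to treat a product $\phi=\bigotimes_v\phi_v$ of unit vectors over the blocks. For $k=(k_S)_S$, let $a_v(k)$ be the norm of the component of $\phi_v$ in which all its key registers for each group $S$ have the value $k_S$. It depends only on the variables $k_S$ with $S$ meeting $v$, and its squares sum to at most one over those variables. The triangle inequality gives
\[
\|\Pi\phi\|\le\Big(\prod_Sd_S\Big)^{-1/2}\sum_k\prod_va_v(k).
\]
Sum out one variable at a time, as in the proof of Finner's inequality \cite{Fin92}. If $S$ meets $\cT$, then $k_S$ occurs in at least two factors. By Cauchy--Schwarz and $\|\cdot\|_\infty\le\|\cdot\|_2$, we get an upper bound by replacing each of these factors with its $\ell_2$ norm in $k_S$. Otherwise $k_S$ occurs in one factor, and the same replacement costs $\sqrt{d_S}$. At the end every factor is at most one, so $\|\Pi\phi\|\le D^{-1/2}$.
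\end{pf}

As in \cite{TSW16}, we reorder the beam splitters of the channel. The first stage splits off the modes of $\overline{\cT}$, and it is local to Alice's block. The second stage is a one-mode pure-loss channel of transmittance $\tau=\eta_\cT/(\eta_\cT+\eta_E)$. The third stage divides its output among $\cT$ without loss.

For complex $|z|<1$ and integer $k\ge0$, define in the Fock basis
\[
L_k(z)=\sum_{p\ge0}z^p\binom{p+k}{k}^{1/2}\ket{p}\bra{p+k}.
\]
The series converges in operator norm and is holomorphic in $z$. Put $c=1-|z|^2$. We need two properties of these operators.

First, by the binomial theorem, the operators $c^{k/2}L_k(z)$ form a complete Kraus family. For $z=\sqrt\tau$ they describe the second stage, with $k$ the number of lost photons.

Second, the operators $c^{(k+1)/2}L_k(z)$ are part of a Kraus family of the measure-and-prepare channel
\[
\mathcal{M}_z(\rho)=\int\frac{d^2\alpha}{\pi}\,\bra{\alpha}\rho\ket{\alpha}\;\ket{z\alpha}\bra{z\alpha}.
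\]
Indeed, $\mathcal{M}_z$ has an isometric extension with environment $L^2(\mathbb{C},d^2\alpha/\pi)$, which maps $\phi$ to the function $\alpha\mapsto\langle\alpha|\phi\rangle\ket{z\alpha}$. The functions $u_k(\alpha)=c^{(k+1)/2}e^{-c|\alpha|^2/2}\alpha^k/\sqrt{k!}$ are orthonormal in that space. Taking Fock matrix elements shows that
\[
\int\frac{d^2\alpha}{\pi}\,u_k(\alpha)\ket{z\alpha}\bra{\alpha}=c^{(k+1)/2}L_k(z).
\]

The third stage maps a coherent state to a product state. Hence, if $\mathcal{M}_z$ replaces the second stage in every use, the output of the protocol is fully separable with respect to the blocks.

Now purify the initial state, and dilate all operations other than the second stages to isometries. Let $\omega_{k_1\cdots k_n}(z)$ be the final vector when the second stage of use $t$ is replaced by $L_{k_t}(z)$. Let $\omega_\ell(z)$ be the finite direct sum of these vectors over $k_1+\dots+k_n=\ell$. It is holomorphic in $z$. The two properties and Lemma~\ref{lem:test} give
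\begin{equation}
\label{eq:two}
\sum_\ell c^{\ell}\|\omega_\ell(z)\|^2=1,\qquad
\sum_\ell c^{\ell+n}\|\Pi\omega_\ell(z)\|^2\le\frac1D .
\end{equation}
For the actual protocol,
\begin{equation}
\label{eq:accept}
1-\varepsilon\le\sum_\ell(1-\tau)^\ell\|\Pi\omega_\ell(\sqrt\tau)\|^2 .
\end{equation}
Thus $1-\varepsilon\le(1-\tau)^{-n}/D$. Since $-\log(1-\tau)=f_\infty(\cT)$, this proves \eqref{eq:strong} and the case $N=\infty$. This step is a multipartite form of the max-relative entropy argument of \cite{CMH17}.

Let $N$ be finite. As in \cite{FMGL26}, we separate the event that few photons are lost. We then bound its contribution by using \eqref{eq:two} at other values of $z$. Take $\nu>\nu_0=(\eta_\cT+\eta_E)N$ and put $y=(1-\tau)\nu$. The total number of lost photons has distribution $(1-\tau)^\ell\|\omega_\ell(\sqrt\tau)\|^2$ and mean at most $n\eta_EN=n(1-\tau)\nu_0$. By Markov's inequality, the terms with $\ell>ny$ contribute at most $\nu_0/\nu$ to \eqref{eq:accept}.

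For $u<-\ln\tau$, define the convex function $\lambda(u)=-\ln(1-\tau e^u)$. On the circle $|z|^2=\tau e^u$, \eqref{eq:two} gives
\[
\|\Pi\omega_\ell(z)\|^2\le e^{\ell\lambda(u)}\min\{1,\ e^{n\lambda(u)}/D\}.
\]
Let $u_0=-\ln(1+1/\nu)$. For small $\theta>0$, define $u_1\in(0,-\ln\tau)$ by $\theta u_0+(1-\theta)u_1=0$. Hadamard's three-circles theorem holds for vector-valued functions, as one sees by pairing with a fixed unit vector. Using the second entry of the minimum at $u_0$ and the first at $u_1$, we obtain
\begin{equation}
\label{eq:circles}
(1-\tau)^\ell\|\Pi\omega_\ell(\sqrt\tau)\|^2\le\exp\{\ell b_\theta+\theta n\lambda(u_0)-\theta\ln D\},
\end{equation}
where $b_\theta=\theta\lambda(u_0)+(1-\theta)\lambda(u_1)-\lambda(0)\ge0$. We have
\[
\lambda(0)=\ln\frac\nu y,\qquad \lambda'(0)=\frac{\nu-y}{y},\qquad \lambda(u_0)=\ln\frac{1+\nu}{1+y}.
\]
Therefore, as $\theta\to0$,
\[
\frac{yb_\theta}{\theta}+\lambda(u_0)\to(1+y)\lambda(u_0)-y\lambda(0)-yu_0\lambda'(0)=(\ln2)\,[g(\nu)-g(y)].
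\]

Suppose that $\sum_{S\cap\cT\ne\emptyset}R_S>g(\nu)-g(y)$. For a fixed small $\theta$, the right side of \eqref{eq:circles} then decays exponentially in $n$, uniformly over the at most $ny+1$ values $\ell\le ny$. So \eqref{eq:accept} gives $1-\varepsilon\le\nu_0/\nu+o(1)$, and the rates are not achievable. As $\nu\downarrow\nu_0$, we have $g(\nu)-g(y)\to f_N(\cT)$. This proves Theorem~\ref{thm:main}(b).

\section{Conclusion}
\label{sec:concl}

For a pure-loss bosonic QBC with nonzero loss, we have located the LOCC-assisted capacity region of all groups of parties to within $1.15$ bits per receiver, at every energy. The sender--receiver region and the sum capacity are exact. The outer bound rests on the fact that a split coherent state is a product state. The inner bound rests on interleaving superposition layers with state merging.

Several questions remain. First, we do not know whether $\cP_N$ is the exact region. The simplest open case is whether two receivers of equal transmittance $\eta$ can share entanglement at the rate $\log(1+\eta/\eta_E)$. Second, we do not know whether the logarithm in Theorem~\ref{thm:ratio}(a) is necessary, and we have not proved such a bound for $N<1/\eta_E$. Finally, our arguments use that the other input ports are in the vacuum, and it would be useful to extend them to thermal noise.

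\section*{Appendix: a multiplicative bound}

Here we prove Theorem~\ref{thm:ratio}. Unambiguous state discrimination \cite{Iva87} turns the QBC into a channel with independent erasures. For one classical group key over such a channel, Ref.~\cite{SMFD16} obtained a rate independent of the number of receivers. Its method is to amplify privacy separately for each reception pattern and then apply a linear code. We follow this idea, with a code that serves many overlapping groups at once. The code is found by the algebraic method of \cite{KM03} and run coherently as in \cite{KLNR09}.

Put $s_i=\eta_i/\eta_E$ and $p_i=1-e^{-s_i/2}$. With $h_2$ the binary entropy, let $\kappa=1-h_2([1-e^{-1/2}]/2)>0.28$.

\begin{proposition}
\label{prop:erasure}
Let $N\ge1/(4\eta_E)$. The GHZ rates $R\ge0$ lie in the capacity region if
\begin{equation}
\label{eq:load}
\frac1{p_i}\sum_{S\ni i}R_S+\sum_{S\not\ni i}R_S\le\kappa\quad\text{for every }i\in\cB .
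\end{equation}
\end{proposition}

\begin{pf}
By closure, we may assume that all left sides are strictly below some $\kappa'<\kappa$.

\emph{GHZ states on random sets.} Alice prepares $2^{-1/2}\sum_{x=0,1}\ket{x}_A\ket{(-1)^x\alpha}_{A'}$ with $\alpha^2=1/(4\eta_E)$. The two states of receiver $i$ have overlap $1-p_i$. So an isometry maps them to $\sqrt{p_i}\ket{x}+\sqrt{1-p_i}\ket{\perp}$. Each receiver applies this isometry, measures whether the result is $\perp$, and announces the answer. The set $\cU$ of receivers that do not get $\perp$ has probability
\[
\pi(\cU)=\prod_{i\in\cU}p_i\prod_{i\notin\cU}(1-p_i).
\]
The remaining state is $2^{-1/2}\sum_x\ket{x}_A\ket{x}^{\otimes\cU}\ket{(-1)^x/2}_E$, for which $H(X|E)=\kappa$. Sort the uses according to $\cU$, and apply hashing and Lemma~\ref{lem:extract} with constant $h$. With vanishing error, this gives a GHZ state of $\lfloor n\kappa'\pi(\cU)\rfloor$ bits on $\{A\}\cup\cU$, for all $\cU$ simultaneously.

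\emph{A linear code.} Work over a field with $2^b>m$ elements. For a group $S$ and $\cV\subseteq\cB\setminus S$, let $\pi_S(\cV)$ be the probability that $\cU\setminus S=\cV$. Let the message $W_S$ consist of blocks $W_{S,\cV}$ of $\lfloor nR_S\pi_S(\cV)/b\rfloor$ symbols. Define packets of $\lfloor n\kappa'\pi(\cU)/b\rfloor$ symbols by
\[
Y_\cU=\sum_SG_{S,\cU}\,W_{S,\,\cU\setminus S},
\]
with matrices $G_{S,\cU}$ to be chosen. The packets with $i\in\cU$ involve only the blocks $W_{S,\cV}$ with $i\in S$ or $i\in\cV$. We claim that one choice of matrices makes these packets determine all these blocks, for every $i$.

First fix $i$. In each packet with $i\in\cU$, reserve disjoint slots: $\lceil nR_S\pi(\cU)/(bp_i)\rceil$ symbols for each $S\ni i$, and $\lceil nR_S\pi(\cU)/b\rceil$ symbols for each $S\not\ni i$. They fit for large $n$ by the choice of $\kappa'$. By independence,
\[
\sum_{\cU\ni i:\ \cU\setminus S=\cV}\pi(\cU)=
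\begin{cases}p_i\,\pi_S(\cV)&\text{if }i\in S,\\ \pi_S(\cV)&\text{if }i\in\cV.\end{cases}
\]
So each block in question can be written uncoded into its slots. Hence the map from these blocks to these packets is injective for some choice of matrices. One of its maximal minors is therefore a nonzero polynomial in the matrix entries, of degree at most one in each entry. The product of these polynomials over $i$ has degree at most $m<2^b$ in each entry. It is thus nonzero at some point, which proves the claim.

\emph{Coherent implementation.} Alice prepares the uniform superposition of all messages. For each $\cU$, she measures and announces the difference between her share of the corresponding GHZ state and $Y_\cU$. The outcome is uniform and independent of the messages. After subtracting it, each member of $\cU$ holds $Y_\cU$, and Alice uncomputes her share. Each receiver $i$ computes $W_S$ for all $S\ni i$ and erases its packets. Finally, Alice erases $W_S$ whenever $A\notin S$. What remains is the required product of GHZ states.
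\end{pf}

We will use the inequality
\begin{equation}
\label{eq:elementary}
1-e^{-s/2}\ge\tfrac12\ln(1+s),\qquad 0\le s\le2 .
\end{equation}
It follows by comparing derivatives, since $e^{s/2}\le1+s$ on this interval.

\begin{pf}[Proof of Theorem~\ref{thm:ratio}]
(a) Put $L=\log(1+4k)\ge\log5$, and recall that $f_N\le f_\infty$. Write $R=R'+R''$, where $R'$ contains the groups with $s_{w(S)}<4$ and $R''$ contains the others.

Apply \eqref{eq:outer} to the weakest receivers of the groups in the support of $R'$. This gives $\sum_SR'_S\le L$. For each $i$ we also have $\sum_{S\ni i}R'_S\le\log(1+s_i)$. So $p_i^{-1}\sum_{S\ni i}R'_S$ is at most $2/\ln2$ if $s_i\le2$, by \eqref{eq:elementary}, and at most $L/(1-1/e)$ otherwise. Both numbers are below $1.6L$. The left side of \eqref{eq:load} for $R'$ is thus at most $2.6L$, and $R'/(9.3L)$ lies in the capacity region.

For $R''$, consider the nested groups $Z_l=\{A\}\cup\{i:s_i\ge4^l\}$, for those $l\ge1$ for which $Z_l$ contains a receiver. The function $g(x)-\log(1+x)$ increases and $\eta_EN\ge1$. Hence a receiver $i\in Z_l$ has
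\[
f_N(\{i\})\ge\log\frac{1+(1+s_i)\eta_EN}{1+\eta_EN}\ge\log(1+4^l/2)\ge l\log3 .
\]
So assigning the rate $\log3$ to each $Z_l$, and adding the rates when these groups coincide, gives a point of $\cP_N$. By Theorem~\ref{thm:main}(a), the GHZ rate $0.43<\log3-\Delta$ is available for all $l$ simultaneously.

Say that $S$ has level $l$ if $4^l\le s_{w(S)}<4^{l+1}$. Such a group is contained in $Z_1,\dots,Z_l$, so it can use any of their GHZ states after the other parties erase their shares. By \eqref{eq:outer}, the total rate of the levels $1,\dots,l$ is at most
\[
\log(1+4^{l+1}k)\le L+2l\le1.87\,lL .
\]
After division by $4.4L$, this is below the supply $0.43\,l$. Serving the levels in increasing order therefore achieves $R''/(4.4L)$. Time sharing between the two protocols achieves $R/(13.7L)$.

(b) The upper bound is \eqref{eq:outer} with $\cT=\{w(S)\}$. Proposition~\ref{prop:erasure} gives the rate $0.28(1-e^{-s/2})$. For $s>1$, the schedule consisting of $S$ alone gives $\log s$ as $N_1\to0$ and $N\to\infty$. For $s\le2$, the first rate is at least $(0.14\ln2)\log(1+s)\ge\frac1{11}\log(1+s)$ by \eqref{eq:elementary}. For $s\ge2$, the second is at least $\frac12\log(1+s)$.
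\end{pf}

\end{document}
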